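\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\En}{\mathcal E_n}
\newcommand{\bN}{\mathbf N}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{LOCALLY TRIMMED LEAST SQUARES: A NECESSARY AND SUFFICIENT CONDITION FOR UNIFORMLY CONVENTIONAL INFERENCE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Kasparis and Wang (2020) proved that the locally trimmed least squares (LTLS) t-statistic is asymptotically $N(0,1)$ when the regressor is a fixed ergodic process or obeys a functional central limit theorem. We determine the trimming schemes for which no assumption on persistence is needed. Over all time homogeneous regressors, subject to uniform integrability and identification conditions, the statistic is uniformly asymptotically $N(0,1)$ if and only if the normalised \textit{additive energy} of the trimming weights tends to zero. Ergodicity, mixing, linearity and invariance principles play no role. The condition fails for equispaced chronological points, so the original test is not uniformly valid even over bounded stationary ergodic regressors. It holds after a vanishing perturbation of those points, which leaves the convergence rate and limit variance unchanged. The perturbed test is valid for every linear filter satisfying a variance doubling condition. We also show that the equispaced test is uniformly valid over autoregressive roots in $[0,1]$ and bounded memory parameters. This settles the mildly integrated and $I(1/2)$ cases left open by Hu, Kasparis and Wang.
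\end{abstract}

\section{Introduction}

Whether a regression t-statistic is approximately normal depends on the persistence of the regressor, and persistence is hard to measure. A common remedy is to use an instrument whose signal is slightly weaker than that of the regressor. The best known example is the IVX method of Phillips and Magdalinos (2009) and Kostakis, Magdalinos and Stamatogiannis (2015). Magdalinos and Petrova (2025) construct an instrument that gives uniformly valid inference over all values of an autoregressive root. Kasparis (2026) develops a weighted IVX method for heavy tailed linear processes that are stationary, mildly integrated, nearly integrated or fractional. In each of these works the regressor belongs to a specified family, and the test is justified by the limit theory of that family.

Hu, Kasparis and Wang (2020; HKW hereafter) weaken the signal by discarding dates. Consider the model
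\begin{equation}\label{model}
y_k=\mu+\beta'f_k+u_k,\qquad k=1,\dots,n,
\end{equation}
where $u_k$ is a martingale difference and $f_k=f(x_k)$ is predetermined. The LTLS instrument is $w_kf_k$, with
\begin{equation}\label{kernel}
w_k=\sum_{j=1}^{l_n}K\left[c_n(k/n-\tau_j)\right].
\end{equation}
Here $K$ is a kernel, $l_n=o(c_n)$, and the \textit{chronological points} $\tau_j=j/(l_n+1)$ are equispaced. The main result of HKW, their Theorem 6, states that the t-statistic is asymptotically $N(0,1)$ in two situations. In one, $x_k$ is a fixed stationary ergodic sequence. In the other, $x_k$ satisfies a functional central limit theorem (FCLT) whose limit is a functional of the Brownian motions generated by its innovations. The mildly integrated and $I(1/2)$ processes in between are left open in their Remark 1. Hu, Kasparis and Wang (2024) develop the method further for nearly integrated and fractional covariates, including models with several of them.

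The weights (\ref{kernel}) make no reference to a model for $x_k$, so one may ask whether the theory needs one. One may also ask whether the normal approximation is uniform, since pointwise results do not control the size of a test (Mikusheva, 2007). We show that both questions are decided by a single number. For nonrandom weights $0\le w_k\le1$, with $w_k=0$ outside $\{1,\dots,n\}$, put
\begin{equation}\label{energy}
\lambda_n=\sum_kw_k,\qquad \varrho(h)=\sum_kw_kw_{k+h},\qquad
\En=\lambda_n^{-3}\sum_{h\in\mathbb Z}\varrho(h)^2 .
\end{equation}
If $w$ is the indicator of a set of dates, then $\lambda_n^3\En$ counts the solutions of $k_1+k_2=k_3+k_4$ in that set. This count is known as its additive energy (Tao and Vu, 2006). Our results are as follows.
\begin{itemize}
\item If $\En\to0$, the LTLS t and Wald statistics have their conventional limits for all time homogeneous arrays of regressors, under uniform integrability and identification conditions alone (Theorem \ref{t:ltls}). If $\En\not\to0$, there are bounded stationary ergodic regressors and i.i.d.\ normal errors for which the t-test is asymptotically oversized (Theorem \ref{t:iff}).
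\item Equispaced points have $\liminf\En>0$. Moving each point by at most $l_n^{-1/2}$ gives $\En\to0$ (Theorem \ref{t:grid}). The standard error then exceeds that of OLS by a deterministic factor, which may diverge as slowly as one wishes.
\item For linear processes, the perturbed points require only that the variance grow by a bounded factor between dates $n/2$ and $n$. The equispaced points work if, in addition, the filter is smooth at lags of order $n$ (Theorem \ref{t:lin}). This covers the cases left open by HKW.
\end{itemize}

The sufficiency proof rests on the following observation. Normality fails when the trimmed martingale is correlated with its own random variance. This correlation is unchanged if we shift all shocks in time, so it can be averaged over many shifts. When the energy is small, the variance, viewed as a function of the shift, is close to one of relatively few nonrandom paths. A maximal inequality shows that the shifted martingales are nearly uncorrelated with all these paths at once.

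The idea that mixed normality follows from asymptotic orthogonality between a martingale and the source of its random variance is that of Jeganathan (2008) and Wang (2014). There the source is a specified partial sum process, whereas here it is arbitrary. We combine this idea with the product expansion of McLeish (1974). A different approach to general predetermined regressors is taken by Deshpande, Mackey, Syrgkanis and Taddy (2018), Khamaru, Deshpande, Lattimore, Mackey and Wainwright (2021) and Ying, Khamaru and Zhang (2023). They compute weights recursively from the regressors so as to stabilise the variance of the martingale, and do not need time homogeneity. In the present paper the weights are fixed in advance, the variance stays random, and the conditional variance of $u_k$ may be unknown and persistent. We do not cover explosive regressors or untransformed stationary regressors with infinite variance.

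Section 2 contains the limit theory for trimmed sums. Section 3 turns to estimation and testing, Section 4 to linear processes, and Section 5 to the proofs.

As for notation, every random variable, and the underlying probability law, may depend on $n$. We write $\bN$ for a standard normal variable or vector, $\|\cdot\|$ for the Euclidean norm of a vector or matrix, and $C$ for constants that do not depend on $n$. The relation $X_n=O_P(1)$ means $\lim_{A\to\infty}\limsup_nP(\|X_n\|>A)=0$. The inverse of a singular matrix is given infinite norm. By $t_n=o(n)$ we always mean a sequence of nonnegative integers.

\section{Asymptotics for trimmed functionals of time homogeneous arrays}

Let $z_k$ be random vectors of fixed dimension and put $g_k=z_ku_k$. We study
\[
S_n=\frac1{\lambda_n}\sum_{k=1}^nw_kz_kz_k',\qquad
V_n=\frac1{\lambda_n}\sum_{k=1}^nw_k^2g_kg_k',\qquad
M_n=\frac1{\sqrt{\lambda_n}}\sum_{k=1}^nw_kg_k .
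\]
Write $Y_n=(S_n,V_n)$, and let $S_n^\circ,V_n^\circ$ be the same matrices for the unit weights $w_1=\dots=w_n=1$. We use the following conditions.

\begin{itemize}
\item[\textbf{A1}] (innovations): $\{\eta_k\}_{k\in\mathbb Z}$ is a strictly stationary sequence of shocks, realised on its canonical space with the shift $\theta$, so that $\eta_k\circ\theta=\eta_{k+1}$. With $\F_k=\sigma(\eta_j,\,j\le k)$, the vector $z_k$ is $\F_{k-1}$-measurable, $u_k$ is $\F_k$-measurable, $E(u_k|\F_{k-1})=0$, and $\sigma_k^2:=E(u_k^2|\F_{k-1})<\infty$ a.s.

\item[\textbf{A2}] (uniform integrability): $\lim_{A\to\infty}\limsup_nP(U_n(A)>\ve)=0$ for each $\ve>0$, where
\[
U_n(A)=\frac1{\lambda_n}\sum_{k=1}^nw_k\Big(\|z_k\|^21\{\|z_k\|>A\}+E\big[\|g_k\|^21\{\|g_k\|>A\}\,\big|\,\F_{k-1}\big]\Big).
\]

\item[\textbf{A3}] (time homogeneity): $v_k=(z_k',g_k')'$ is defined for all $k\ge1$ and, for every $t_n=o(n)$,
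\[
\frac1{\lambda_n}\sum_{k=1}^nw_k\,E\big(1\wedge\|v_k\circ\theta^{t_n}-v_{k+t_n}\|\big)\to0 .
\]

\item[\textbf{A3}$^*$] (shift insensitivity): $Y_n\circ\theta^{t_n}-Y_n=o_P(1)$ for every $t_n=o(n)$.

\item[\textbf{A4}] (weights): the $w_k\in[0,1]$ are nonrandom, $\lambda_n\to\infty$, and $\kappa_n:=\lambda_n^{-1}\sum_kw_k^2$ is bounded away from zero.
\end{itemize}

In \textbf{A1} only the shocks are stationary. They may take values in any measurable space and need not be ergodic. Condition \textbf{A3} says that starting the mechanism $o(n)$ periods later makes little difference to its output. It does not limit the strength of dependence, as two examples show.

First, suppose that $(z_k,u_k)=(z_0,u_0)\circ\theta^k$, with a law that varies freely with $n$. Then \textbf{A3} is trivial, and \textbf{A2} holds if $\|z_0\|^2+\|g_0\|^2$ is uniformly integrable over $n$. The memory of such a process can be as long as the sample. Roots near the unit circle at any frequency, rare regime switches, and highly persistent volatility with leverage are all allowed.

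Second, let $x_k$ be the $k$th partial sum of any predetermined sequence $\xi_0\circ\theta^j$, with no moment or mixing condition. Suppose that $\max_{k\le n}|x_k|=O_P(d_n)$, and that $x_{t_n}=o_P(d_n)$ whenever $t_n=o(n)$. Let $u_k=u_0\circ\theta^k$ have a fixed law with finite variance. Since $x_{k+t}-x_k\circ\theta^t=x_t$, conditions \textbf{A2} and \textbf{A3} hold for $z_k=H(x_k/d_n)$ with any continuous $H$.

Both conditions hold for a vector as soon as they hold for its coordinates. Regressors of different types can therefore be combined, whatever their mutual dependence.

Since $\sum_h\varrho(h)=\lambda_n^2$ and $\varrho(h)\le\lambda_n$, and since fewer than $2n$ of the $\varrho(h)$ are nonzero,
\begin{equation}\label{range}
\lambda_n/(2n)\le\En\le1 .
\end{equation}

\begin{thm}\label{t:mn}
Suppose that \textbf{A1}, \textbf{A2} and \textbf{A4} hold, together with one of the following:
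\begin{itemize}
\item[$(i)$] \textbf{A3} and $\En\to0$;
\item[$(ii)$] \textbf{A3}$^*$ and $\lambda_n/n\to0$.
\end{itemize}
Then $Y_n$ is tight. Along any subsequence on which $Y_n\to_d(S,V)$,
\begin{equation}\label{mn}
(S_n,V_n,M_n)\to_d(S,V,V^{1/2}\bN),\qquad \bN\text{ independent of }(S,V).
\end{equation}
\end{thm}

\begin{rem}
With stationary innovations, both situations studied by HKW fall under $(ii)$. In their ergodic case $Y_n$ converges to a constant. In their FCLT case $Y_n$ converges, jointly with the partial sum processes of the innovations, to a functional $Y$ of the limit of those processes. A shift by $o(n)$ changes the normalised partial sums by $o_P(1)$, so $(Y_n,Y_n\circ\theta^{t_n})\to_d(Y,Y)$. Case $(i)$ requires no information about the limit of $Y_n$, and it allows \textbf{A3}$^*$ to fail.
\end{rem}

We next compare trimmed and untrimmed moments. A sequence of probability vectors $a=(a_1,\dots,a_n)$ is called \textit{equidistributed} or \textit{flat} if, respectively,
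\[
\max_{m\le n}\Big|\sum_{k\le m}a_k-\frac mn\Big|\to0
\qquad\text{or}\qquad
\delta_n(a):=\sup_{\omega}\Big|\sum_{k=1}^n\Big(a_k-\frac1n\Big)e^{i\omega k}\Big|\to0 .
\]
The weights are called equidistributed, or flat, if both $w_k/\lambda_n$ and $w_k^2/(\kappa_n\lambda_n)$ are. Flatness implies equidistribution: take $\omega=s/n$ and apply L\'evy's continuity theorem.

\begin{thm}\label{t:flat}
Let the weights be flat and satisfy \textbf{A4}. Then $\En\to0$ if and only if $\lambda_n/n\to0$. If \textbf{A1} holds, and \textbf{A2} and \textbf{A3} hold both for $w$ and for the unit weights, then
\begin{equation}\label{lln}
S_n=S_n^\circ+o_P(1),\qquad V_n=\kappa_nV_n^\circ+o_P(1).
\end{equation}
\end{thm}

For the kernel weights (\ref{kernel}) we consider two grids. With $s_j=j/(l_n+1)$, these are
\[
\text{the \textit{equispaced grid} }\ \tau_j=s_j,\qquad
\text{the \textit{bent grid} }\ \tau_j=s_j-l_n^{-1/2}s_j(1-s_j).
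\]

\begin{thm}\label{t:grid}
Let $K:\mathbb R\to[0,1]$ be Riemann integrable, with compact support and $\int K>0$. Let $l_n\to\infty$, $l_n/c_n\to0$ and $c_n/n\to0$. For both grids the weights (\ref{kernel}) are equidistributed and satisfy \textbf{A4} for large $n$, with
\[
\lambda_n\sim\frac{nl_n}{c_n}\int K,\qquad\kappa_n\to\int K^2\Big/\int K .
\]
\begin{itemize}
\item[$(a)$] For the equispaced grid, $\liminf\En>0$.
\item[$(b)$] For the bent grid with $c_n=o(l_n^{5/2})$, the weights are flat and $\En\to0$.
\end{itemize}
\end{thm}

From now on a reference to either grid includes the corresponding conditions of Theorem \ref{t:grid}. The restriction in $(b)$ holds when $c_n/l_n$ diverges slowly, which is the case of interest for power.

\section{LTLS estimation and uniform inference}

Consider (\ref{model}) with $f_k\in\mathbb R^p$. We use the same weights for instrumentation and demeaning, which is the choice $K^*=K$ in HKW. Let $\bar f_k=f_k-\lambda_n^{-1}\sum_jw_jf_j$ and $\mathcal C_n=\sum_kw_k\bar f_k\bar f_k'$. Define
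\[
\hat\beta=\mathcal C_n^{-1}\sum_{k=1}^nw_k\bar f_ky_k,\qquad
\hat\Omega=\mathcal C_n^{-1}\Big(\sum_{k=1}^nw_k^2\hat u_k^2\bar f_k\bar f_k'\Big)\mathcal C_n^{-1},
\]
where $\hat u_k=y_k-\hat\mu-\hat\beta'f_k$ and $\hat\mu=\lambda_n^{-1}\sum_kw_k(y_k-\hat\beta'f_k)$. For the hypothesis $H_0:R\beta=\beta_0$, with $R$ of full row rank $m$, the Wald statistic and (if $m=1$) the t-statistic are
\[
\hat W=(R\hat\beta-\beta_0)'(R\hat\Omega R')^{-1}(R\hat\beta-\beta_0),\qquad
\hat T=\frac{R\hat\beta-\beta_0}{\sqrt{R\hat\Omega R'}} .
\]
Let $\hat\Omega^\circ$ be $\hat\Omega$ for the unit weights, that is, the heteroskedasticity robust variance estimator of OLS.

The conditions of Section 2 are imposed on $z_k=D_n^{-1}(1,f_k')'$, for some nonrandom invertible matrices $D_n$. These matrices need not be known or diagonal. We add one condition.
\begin{itemize}
\item[\textbf{A5}] (identification): $\|S_n^{-1}\|+\|V_n^{-1}\|=O_P(1)$.
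\end{itemize}
When (\ref{lln}) holds, \textbf{A5} is equivalent to the same requirement on the OLS matrices $S_n^\circ$ and $V_n^\circ$.

\begin{thm}\label{t:ltls}
Suppose that \textbf{A5} and the conditions of Theorem \ref{t:mn} hold. Then
\[
\sqrt{\lambda_n}\,D_n'\binom{\hat\mu-\mu}{\hat\beta-\beta}
\]
is tight, and it converges in distribution to $S^{-1}V^{1/2}\bN$ along each subsequence in (\ref{mn}). Under $H_0$, along the full sequence,
\[
\hat W\to_d\chi^2_m,\qquad \hat T\to_dN(0,1).
\]
If the conditions of Theorem \ref{t:flat} also hold and $m=1$, then
\begin{equation}\label{se}
\frac{R\hat\Omega R'}{R\hat\Omega^\circ R'}=\frac{\kappa_nn}{\lambda_n}\,(1+o_P(1)).
\end{equation}
\end{thm}

The energy condition cannot be weakened, even for very regular data.

\begin{thm}\label{t:iff}
Let the weights satisfy \textbf{A4}, let $p=1$, and let $H_0$ hold. The following statements are equivalent.
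\begin{itemize}
\item[$(a)$] $\En\to0$.
\item[$(b)$] $\hat T\to_dN(0,1)$ for every array satisfying \textbf{A1}, \textbf{A2}, \textbf{A3} and \textbf{A5}.
\item[$(c)$] $\limsup_nP(|\hat T|>x)\le P(|\bN|>x)$ for all $x>0$ and for every array with these properties: \textbf{A1} and \textbf{A5} hold with $D_n=I$; for each $n$ the sequence $(f_k,u_k)=(f_0,u_0)\circ\theta^k$ is ergodic; $1/2\le|f_k|\le3/2$; and the $u_k$ are i.i.d.\ $N(0,1)$.
\end{itemize}
In particular, $(b)$ holds for the bent grid and $(c)$ fails for the equispaced grid.
\end{thm}

\begin{rem}
The law of the data may change with $n$. Convergence is therefore uniform over any class of models from which every sequence satisfies the assumptions. With the bent grid, one such class consists of all strictly stationary scalar models obeying \textbf{A1} in which $E|f_k|^5+E|u_k|^5\le C$, $\sigma_k^2\ge1/C$, and the ordinary sample variance of $f_k$ is uniformly bounded away from zero in probability. Here \textbf{A5} follows from (\ref{lln}) and (\ref{cv}) below. The failure of $(c)$ for the equispaced grid does not contradict HKW, who hold the stationary process fixed.
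\end{rem}

\begin{rem}
For either grid, $\kappa_nn/\lambda_n\sim(c_n/l_n)\int K^2/(\int K)^2$. This is the variance inflation found by HKW, so bending costs nothing to first order. By (\ref{range}) and Theorem \ref{t:iff}, uniform validity forces $\lambda_n=o(n)$. Some loss of rate is thus unavoidable for weights satisfying \textbf{A4}, and the bent grid makes that loss arbitrarily small.
\end{rem}

\begin{rem}\label{r:hom}
Time homogeneity cannot simply be dropped. For any weights satisfying \textbf{A4} there is an array satisfying \textbf{A1}, \textbf{A2} and \textbf{A5} for which the test is oversized at some level. The regressor in this array reacts only to errors at the retained dates; see the end of Section 5.5.
\end{rem}

\begin{rem}
HKW assume that $\sigma_k^2$ is constant, and they replace $\hat u_k^2$ in $\hat\Omega$ by a consistent estimator of that constant. By (\ref{cv}) below, this changes $\hat T$ by $o_P(1)$. Under conditional homoskedasticity, our positive and negative results therefore apply to their studentisation as well.
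\end{rem}

\section{Application to linear processes}

We now verify all requirements, including identification, for a scalar regressor $f_k=f(x_k)$ with $x_k=d_nX_k$ and
\[
X_k=r_k+X_k^+,\qquad X_k^+=\frac1{d_n}\sum_{j=0}^{k-1}\phi_j\xi_{k-j},\qquad d_n^2=\sum_{j=0}^{n-1}\phi_j^2>0 .
\]
The real coefficients $\phi_j$ may depend on $n$ in any way. The term $r_k$ collects trends and pre-sample shocks. Separating it from $X_k^+$ follows Duffy and Kasparis (2021).

\begin{itemize}
\item[\textbf{L1}] (innovations): the $\eta_k$ are i.i.d., and $\xi_{k+1}=\xi(\eta_k)$ has mean zero and variance one. The errors $u_k=u_0\circ\theta^k$ are $\F_k$-martingale differences with $\sigma_k^2\ge1/C$. The law of $\eta_0$ and the functions $\xi$ and $u_0$ do not depend on $n$.
\item[\textbf{L2}] (initial conditions): the $r_k$ are $\F_{-1}$-measurable, the array $\{r_k^2\}$ is uniformly integrable and, for every $\ve>0$ and $t_n=o(n)$,
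\begin{equation}\label{slow}
\max_{\ve n\le k\le k'\le n,\ k'-k\le t_n}E\big(1\wedge|r_k-r_{k'}|\big)\to0 .
\end{equation}
\item[\textbf{L3}] (regression function): $f(d_nx)=\pi_{0n}+\pi_{1n}H_n(x)$ with $\pi_{1n}\neq0$, where $H_n$ converges locally uniformly to a continuous, strictly monotone $H$. For some $\delta>0$,
\[
\sup_{n}\max_{k\le n}E\big[(1+|H_n(X_k)|)^{2+\delta}(1+|u_k|)^{2+\delta}\big]<\infty .
\]
\end{itemize}
Monotonicity of $H$ is used only to verify \textbf{A5}.

\begin{thm}\label{t:lin}
Suppose that \textbf{L1}--\textbf{L3} and \textbf{A4} hold, that $\lambda_n/n\to0$, and that for large $n$
\begin{equation}\label{doubling}
\sum_{j<n}\phi_j^2\le C\sum_{j<n/2}\phi_j^2 .
\end{equation}
Assume also one of the following:
\begin{itemize}
\item[$(i)$] the weights are flat;
\item[$(ii)$] the weights are equidistributed and, for every $\ve>0$ and $t_n=o(n)$,
\begin{equation}\label{smooth}
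\sum_{\ve n\le j<n-t_n}(\phi_{j+t_n}-\phi_j)^2=o(d_n^2).
\end{equation}
\end{itemize}
Then $\hat T\to_dN(0,1)$ under $H_0$, and (\ref{se}) holds. Moreover, without \textbf{L3} or any condition on $u_k$,
\begin{equation}\label{functional}
\frac1{\lambda_n}\sum_{k=1}^nw_kG_n(X_k)=\frac1n\sum_{k=1}^nG_n(X_k)+o_P(1)
\end{equation}
whenever $G_n$ converges locally uniformly to a continuous function and $\{G_n(X_k)\}$ is uniformly integrable.
\end{thm}

To obtain an explicit uniform statement, fix $C_0\ge1$ and $0\le\bar\rho<1$. Let $\mathcal P$ be the class of finite products
\[
\Phi(\zeta)=\sum_{j\ge0}\phi_j\zeta^j=\prod_i(1-\rho_i\zeta^{p_i})^{-\alpha_i},\qquad
\rho_i\in\mathbb C,\ |\rho_i|\le1,\quad p_i\in\mathbb N,\quad\alpha_i\in\mathbb R,\ \sum_i|\alpha_i|\le C_0,
\]
that have real coefficients. It contains ARFIMA filters, and seasonal and cyclical filters of every period and frequency. Let $\mathcal P_0$ be the subclass in which every $p_i=1$ and each $\rho_i$ satisfies $\rho_i\in[0,1]$ or $|\rho_i|\le\bar\rho$.

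\begin{cor}\label{c:unif}
Let \textbf{L1} hold with $E|\xi_1|^{4+\delta}+E|u_1|^{4+\delta}<\infty$ for some $\delta>0$. Let $f(x)=x$ and $r_k=0$. Under $H_0$, the bent grid gives
\[
\sup_{\Phi\in\mathcal P}\ \sup_{x\in\mathbb R}\big|P_\Phi(\hat T\le x)-P(\bN\le x)\big|\to0 .
\]
The equispaced grid gives the same conclusion with $\mathcal P_0$ in place of $\mathcal P$.
\end{cor}

\begin{rem}
Consider the mildly integrated and the type I and II $I(1/2)$ processes of Duffy and Kasparis (2021), normalised by $\var(x_n)^{1/2}$. Those authors verify the following for all $\ve n\le k_n\le n$ (their condition HL2). The in-sample part of $x_{k_n}$ has one and the same limit $N(0,\sigma_+^2)$, with $\sigma_+^2>0$. The pre-sample part is within $o_P(1)$ of that of $x_n$, which has a possibly degenerate normal limit $X^-$. Both parts have uniformly integrable squares, being weighted sums of i.i.d.\ variables. Hence \textbf{L2} holds and $\sum_{\ve n\le j<n}\phi_j^2=o(d_n^2)$, which gives (\ref{doubling}) and (\ref{smooth}).

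Let $g$ be continuous with $g(x)=O(|x|^{q})$, $q>0$, and suppose that $\xi_1$ has a moment of order greater than $q$. Their Theorem 3.2 states that the untrimmed average of $g(x_k/\var(x_n)^{1/2})$ converges in distribution to $\int g(x+X^-)\varphi_{\sigma_+^2}(x)dx$, where $\varphi_{\sigma_+^2}$ is the $N(0,\sigma_+^2)$ density. By (\ref{functional}), for the equispaced grid,
\[
\frac{c_n}{nl_n}\sum_{k=1}^nw_k\,g\Big(\frac{x_k}{\var(x_n)^{1/2}}\Big)\to_d\int g(x+X^-)\varphi_{\sigma_+^2}(x)\,dx\int K .
\]
This is the limit conjectured in Remark 1 of HKW.
\end{rem}

\section{Proofs of main results}

\subsection{Preliminaries}

A quantity $Q_n(A)$ is \textit{negligible} if $\lim_{A\to\infty}\limsup_nP(|Q_n(A)|>\ve)=0$ for each $\ve>0$. We use the inequality of Lenglart (1977) in the form
\[
P(Q>\ve)\le\delta/\ve+P(\tilde Q>\delta),\qquad\ve,\delta>0 .
\]
Here either $Q$ is a sum of nonnegative adapted variables and $\tilde Q$ is the sum of their conditional means, or $Q$ is the square of a sum of martingale differences and $\tilde Q$ is the sum of their conditional variances.

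Assume \textbf{A1}, \textbf{A2} and \textbf{A4}. By this inequality, $M_n=O_P(1)$ and $\lambda_n^{-1}\sum w_k\|g_k\|^21\{\|g_k\|>A\}$ is negligible. Let $Y_n^A$ be $Y_n$ with $z_k$ and $g_k$ replaced by their projections on the ball of radius $A$. Then
\begin{equation}\label{trunc}
\|Y_n-Y_n^A\|\ \text{is negligible, and hence } Y_n=O_P(1).
\end{equation}
Also,
\begin{equation}\label{cv}
V_n=\frac1{\lambda_n}\sum_{k=1}^nw_k^2\sigma_k^2z_kz_k'+o_P(1).
\end{equation}
Indeed, the terms $g_kg_k'1\{\|g_k\|\le A\}$, centred at their conditional means, contribute a martingale with variance $O(1/\lambda_n)$, and the remainder is negligible.

A sequence $L_n=\sum_{k=1}^n\ell_k$ of sums of complex $\F_k$-martingale differences is \textit{admissible} if, for some $C$ and all large $n$,
\[
|L_n|\le C,\qquad|\ell_k|\le Cw_k/\sqrt{\lambda_n}.
\]
A sequence of random vectors $\Upsilon_n$ of fixed dimension is \textit{neutral} if $E[\psi(\Upsilon_n)L_n]\to0$ for every bounded Lipschitz $\psi$ and every admissible $L_n$. Neutrality has two closure properties.
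\begin{itemize}
\item[(N1)] $\Upsilon_n$ is neutral if for each $\ve>0$ there is a neutral $\Upsilon_n'$ with $\limsup_nE(1\wedge\|\Upsilon_n-\Upsilon_n'\|)\le\ve$. This holds because $L_n$ is bounded.
\item[(N2)] Let $\Upsilon_n^{(1)},\dots,\Upsilon_n^{(I)}$ be neutral, with $I$ fixed, and let $B_{n1},\dots,B_{nI}\in\F_0$ be a partition. Then $\sum_i1_{B_{ni}}\Upsilon_n^{(i)}$ is neutral. This holds because $1_{B_{ni}}L_n$ is admissible.
\end{itemize}
Finally, a uniformly bounded scalar array $\{h_k\}_{k\ge1}$ is \textit{homogeneous} for nonnegative coefficients $a_1,\dots,a_n$ if $\sum_ka_kE|h_k\circ\theta^{t_n}-h_{k+t_n}|\to0$ for every $t_n=o(n)$. A limit that holds for every $t_n=o(n)$ holds uniformly over $0\le t\le N$ whenever $N=o(n)$, as one sees by choosing the worst $t$.

The following three lemmas are proved in Sections 5.8--5.10.

\begin{lem}\label{l:neutral}
Under \textbf{A4}, $\Upsilon_n$ is neutral in each of the following cases.
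\begin{itemize}
\item[$(a)$] $\En\to0$, and each coordinate of $\Upsilon_n$ has the form $\sum_ka_kh_k$, where the $a_k\in[0,w_k/\lambda_n]$ are nonrandom and $h$ is homogeneous for $a$.
\item[$(b)$] $\lambda_n/n\to0$, and $\Upsilon_n\circ\theta^{t_n}-\Upsilon_n=o_P(1)$ for every $t_n=o(n)$.
\end{itemize}
\end{lem}

\begin{lem}\label{l:clt}
If \textbf{A1}, \textbf{A2} and \textbf{A4} hold and $Y_n$ is neutral, then the conclusion of Theorem \ref{t:mn} holds.
\end{lem}

\begin{lem}\label{l:flat}
If $a$ is flat, and $h$ is homogeneous both for $a$ and for $a^\circ=(1/n,\dots,1/n)$, then $\sum_{k=1}^n(a_k-1/n)h_k=o_P(1)$.
\end{lem}

\subsection{Proofs of Theorems \ref{t:mn} and \ref{t:flat}}

Each coordinate of $Y_n^A$ equals $\sum a_kh_k$, where $a_k$ is $w_k/\lambda_n$ or $w_k^2/\lambda_n$ and $h_k$ is a bounded Lipschitz function of $v_k$. Under \textbf{A3}, $h$ is homogeneous for $a$. In case $(i)$ of Theorem \ref{t:mn}, $Y_n^A$ is therefore neutral by Lemma \ref{l:neutral}$(a)$, and $Y_n$ is neutral by (\ref{trunc}) and (N1). In case $(ii)$, $Y_n$ is neutral by Lemma \ref{l:neutral}$(b)$. Lemma \ref{l:clt} now gives Theorem \ref{t:mn}.

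Under the conditions of Theorem \ref{t:flat}, the same arrays $h$ are homogeneous for $w_k/\lambda_n$, for $w_k^2/(\kappa_n\lambda_n)$ and for $a^\circ$. Thus (\ref{lln}) follows from Lemma \ref{l:flat} and from (\ref{trunc}) applied to both sets of weights.

For the assertion on the energy, let $a_k=w_k/\lambda_n$ and $\hat a(\omega)=\sum a_ke^{i\omega k}$, and integrate with respect to $d\omega/2\pi$ on $[-\pi,\pi]$. By Parseval's identity,
\[
\En=\lambda_n\int|\hat a|^4\le8\lambda_n\Big(\int|\hat a^\circ|^2+\delta_n(a)^2\int|\hat a-\hat a^\circ|^2\Big)\le8\Big(\frac{\lambda_n}n+\delta_n(a)^2\Big).
\]
We used $|\hat a^\circ|\le1$ and $\sum(a_k-1/n)^2\le\sum a_k^2\le1/\lambda_n$. The converse implication is (\ref{range}). $\Box$

\subsection{Proof of Theorem \ref{t:grid}}

For both grids and large $n$, the gaps between $0,\tau_1,\dots,\tau_{l_n},1$ are at least $1/(2l_n+2)$. Since $l_n/c_n\to0$, the summands in (\ref{kernel}) eventually have disjoint supports inside $\{1,\dots,n\}$. Hence $w_k\le1$, and $w_k^2$ is given by (\ref{kernel}) with $K^2$ in place of $K$. It therefore suffices to study $w_k$.

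Let $x_{kj}=c_n(k/n-\tau_j)$, and let $K_j$ be the step function equal to $K(x_{kj})$ on $[x_{kj},x_{k+1,j})$, $k\in\mathbb Z$. By Riemann integrability and $c_n/n\to0$,
\begin{equation}\label{riemann}
\max_j\int|K_j-K|\to0 .
\end{equation}
Thus each summand in (\ref{kernel}) has total mass $(n/c_n)(\int K+o(1))$, uniformly in $j$. This gives the stated behaviour of $\lambda_n$ and $\kappa_n$. It also gives equidistribution, because the empirical law of the $\tau_j$ tends to the uniform law.

$(a)$ If $\varrho(h)\ne0$, then $h$ lies within $Cn/c_n$ of a point $nj/(l_n+1)$ with $|j|<l_n$. There are at most $C\lambda_n$ such integers $h$. The Cauchy--Schwarz inequality gives $\sum\varrho(h)^2\ge\lambda_n^4/(C\lambda_n)$.

$(b)$ Put
\[
\chi(\nu)=\int_0^1e^{i\nu s}ds,\qquad \hat K(\nu)=\frac{\int K(x)e^{i\nu x}dx}{\int K},\qquad P_n(\nu)=\frac1{l_n}\sum_{j=1}^{l_n}e^{i\nu\tau_j}.
\]
Let $|\omega|\le\pi$ and $\nu=n\omega$. Direct integration gives
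\[
\int K_j(x)e^{i\nu x/c_n}dx=e^{-i\nu\tau_j}\chi(\omega)\frac{c_n}n\sum_kK(x_{kj})e^{i\omega k}.
\]
Using (\ref{riemann}) for the first relation below, we have, uniformly in $\omega$,
\[
\chi(\omega)\sum_k\frac{w_k}{\lambda_n}e^{i\omega k}=\hat K(\nu/c_n)P_n(\nu)+o(1),\qquad
\chi(\omega)\sum_{k=1}^n\frac{e^{i\omega k}}n=\chi(\nu)+O(1/n).
\]
Since $|\chi(\omega)|\ge2/\pi$, it is enough to show that $\sup_\nu|\hat K(\nu/c_n)P_n(\nu)-\chi(\nu)|\to0$.

Fix $B>1$. Convergence is uniform on $|\nu|\le B$, and $|\chi(\nu)|\le2/B$ for $|\nu|>B$. For $|\nu|>Bc_n$ we have $|\hat K(\nu/c_n)|\le\sup_{|x|>B}|\hat K(x)|$, which is small for large $B$ by the Riemann--Lebesgue lemma.

For the remaining $\nu$ we use two classical bounds on $\sum_{j=1}^le^{2\pi iF(j)}$ (Graham and Kolesnik, 1991, Theorems 2.1 and 2.2). The sum is $O(1/\gamma)$ if $F'$ is monotone and stays at distance at least $\gamma$ from the integers. It is $O(l\gamma^{1/2}+\gamma^{-1/2})$ if $|F''|\equiv\gamma>0$. In our case $F(j)=\nu\tau_j/2\pi$ is quadratic in $j$, and for large $n$
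\[
\frac{|\nu|}{4\pi(l_n+1)}\le|F'|\le\frac{3|\nu|}{4\pi(l_n+1)},\qquad|F''|=\frac{|\nu|}{\pi l_n^{1/2}(l_n+1)^2}.
\]
For $B<|\nu|\le l_n$, the first bound gives $|P_n(\nu)|\le C/B$. For $l_n<|\nu|\le Bc_n$, the second gives
\[
|P_n(\nu)|\le C\big[(Bc_nl_n^{-5/2})^{1/2}+l_n^{-1/4}\big]\to0 .
\]
Letting $B\to\infty$ proves flatness. Theorem \ref{t:flat} then gives $\En\to0$. $\Box$

\subsection{Proof of Theorem \ref{t:ltls}}

The pair $(\hat\mu,\hat\beta)$ is the weighted least squares estimator. With probability tending to one,
\[
\sqrt{\lambda_n}D_n'\binom{\hat\mu-\mu}{\hat\beta-\beta}=S_n^{-1}M_n,\qquad
\hat u_k-u_k=-\lambda_n^{-1/2}z_k'S_n^{-1}M_n .
\]
The assertions on the estimator follow from Theorem \ref{t:mn} and \textbf{A5}.

Since $\lambda_n^{-1}\max_kw_k\|z_k\|^2\le A^2/\lambda_n+U_n(A)$ for all $A$, this maximum is $o_P(1)$. Therefore
\[
\frac1{\lambda_n}\sum_kw_k^2\|z_k\|^2(\hat u_k-u_k)^2\le\|S_n^{-1}M_n\|^2\,\tr(S_n)\,\frac{\max_kw_k\|z_k\|^2}{\lambda_n}=o_P(1).
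\]
By the Cauchy--Schwarz inequality, $\hat V_n:=\lambda_n^{-1}\sum w_k^2\hat u_k^2z_kz_k'=V_n+o_P(1)$.

Partitioned inversion shows that $\hat\Omega$ is the lower right block of $\lambda_n^{-1}D_n'^{-1}S_n^{-1}\hat V_nS_n^{-1}D_n^{-1}$. Write $(0,R)D_n'^{-1}$ as a positive definite $m\times m$ matrix times a matrix $O_n$ with orthonormal rows. Under $H_0$ the first factor cancels, and
\begin{equation}\label{wald}
\hat W=\|\Xi_n\|^2,\qquad\Xi_n=\big(O_nS_n^{-1}\hat V_nS_n^{-1}O_n'\big)^{-1/2}O_nS_n^{-1}M_n ,
\end{equation}
with $\hat T=\Xi_n$ when $m=1$. The relation $\hat V_n=V_n+o_P(1)$ and the representation (\ref{wald}) use only \textbf{A1}, \textbf{A2}, \textbf{A4} and \textbf{A5}.

Every subsequence has a further subsequence along which $O_n$ converges and (\ref{mn}) holds. By \textbf{A5}, $S$ and $V$ are a.s.\ positive definite. Conditionally on them, the limit of $\Xi_n$ is standard normal. This proves the claims on $\hat W$ and $\hat T$.

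If (\ref{lln}) holds, then \textbf{A5} holds for the unit weights, and the same argument gives $\hat V_n^\circ=V_n^\circ+o_P(1)$. Comparing the two sandwich formulae by means of (\ref{lln}) yields (\ref{se}). $\Box$

\subsection{Proof of Theorem \ref{t:iff}}

Theorem \ref{t:ltls} shows that $(a)$ implies $(b)$. The arrays in $(c)$ satisfy \textbf{A2} and \textbf{A3}, so $(b)$ implies $(c)$. Suppose now that $\En\ge c>0$ along a subsequence, to which we restrict attention. We construct an array that violates $(c)$.

Put $b_k=w_k/(\sum_jw_j^2)^{1/2}$ and $q_j=\sum_kb_k^2b_{k-j}$ for $1\le j\le n$. We first show that
\begin{equation}\label{q}
\liminf\|q\|>0 .
\end{equation}
Let $\delta=c/8$, and let $\varrho_\delta$ be the function $\varrho$ computed from $w_k1\{w_k\ge\delta\}$. Then $0\le\varrho-\varrho_\delta\le2\delta\lambda_n$. Hence $\sum_h(\varrho^2-\varrho_\delta^2)\le4\delta\lambda_n^3$ and $\sum_h\varrho_\delta^2\ge c\lambda_n^3/2$. The function $\varrho_\delta$ is even, $\varrho_\delta(0)\le\lambda_n$, and $q_j\ge\delta\lambda_n^{-3/2}\varrho_\delta(j)$. It follows that $\|q\|^2\ge\delta^2[c/4-1/(2\lambda_n)]$, which proves (\ref{q}).

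Let $e_k$ be i.i.d.\ $N(0,1)$, let $\varsigma_k$ be i.i.d.\ symmetric signs independent of them, and take $\eta_k=(e_k,\varsigma_{k+1})$. For a fixed $\ve\in(0,1/2]$ define
\[
u_k=\varsigma_ke_k,\qquad f_k=\varsigma_k(1+\ve\cos\vartheta_k),\qquad\vartheta_k=\frac1{\|q\|}\sum_{j=1}^nq_je_{k-j}.
\]
(Off the subsequence take $\vartheta_k=0$.) Then \textbf{A1} and \textbf{A2} hold with $z_k=(1,f_k)'$. The $u_k$ are i.i.d.\ $N(0,1)$ with $\sigma_k^2=1$, and $(f_k,u_k)$ is stationary and ergodic.

The $f_k$ are bounded, centred and uncorrelated. In view of (\ref{cv}), the off-diagonal entries of $S_n$ and $V_n$ are $o_P(1)$, while the diagonal entries are bounded away from zero in probability. So \textbf{A5} holds, and (\ref{wald}) gives $|\hat T|=|T_n|+o_P(1)$, where
\[
T_n=\frac{G_0+\ve G_1}{\big[\sum_kb_k^2(1+\ve\cos\vartheta_k)^2\big]^{1/2}},\qquad
G_0=\sum_kb_ke_k,\qquad G_1=\sum_kb_ke_k\cos\vartheta_k .
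\]
The denominator is at least $1/2$, so $ET_n^4\le C$ by Burkholder's inequality. With $\Theta=\sum b_k^2\cos\vartheta_k\in[-1,1]$, expansion in $\ve$ gives
\[
\big|T_n^2-G_0^2-2\ve(G_0G_1-G_0^2\Theta)\big|\le C\ve^2(G_0^2+G_1^2)
\]
for an absolute constant $C$. By orthogonality of martingale differences, $EG_0^2=1$, $EG_1^2\le1$ and $EG_0G_1=E\Theta$.

The pair $(G_0,\vartheta_k)$ is centred Gaussian. Denote its covariance by $\gamma_k$. Differentiating its characteristic function twice gives $E[(1-G_0^2)\cos\vartheta_k]=\gamma_k^2\exp(-\var(\vartheta_k)/2)$. Since $\var(\vartheta_k)\le1$ and $2e^{-1/2}>1$, Jensen's inequality yields
\begin{equation}\label{excess}
ET_n^2\ge1+\ve\Big(\sum_kb_k^2\gamma_k\Big)^2-C\ve^2 .
\end{equation}
Here $\sum_kb_k^2\gamma_k=\|q\|^{-1}\sum_jq_j\sum_kb_k^2b_{k-j}=\|q\|$. By (\ref{q}), a small fixed $\ve$ gives $\liminf ET_n^2>1$.

Along a further subsequence $T_n\to_dT$, and $ET^2>1$ by the fourth moment bound. Hence $P(|T|>x)>P(|\bN|>x)$ for some $x>0$. Along that subsequence $\liminf P(|\hat T|>x)\ge P(|T|>x)$, so $(c)$ fails.

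To prove Remark \ref{r:hom}, take instead $\vartheta_k=\sum_{j<k}b_je_j$. The derivation of (\ref{excess}) is unchanged, and now $\sum b_k^2\gamma_k=(1-\sum b_k^4)/2\to1/2$ for all weights satisfying \textbf{A4}. $\Box$

\subsection{Proof of Theorem \ref{t:lin}}

It suffices to prove each claim along a further subsequence of an arbitrary subsequence. We may thus assume that $\kappa_n$ converges. Take $z_k=(1,H_n(X_k))'$. Then \textbf{A1} holds, and \textbf{L3} gives \textbf{A2} for all weights.

Let $a$ denote any of $w_k/\lambda_n$, $w_k^2/(\kappa_n\lambda_n)$ and $a^\circ$. Each is equidistributed, so the largest $a$-mass of $o(n)$ consecutive dates tends to zero. For a bounded Lipschitz function $G$ on $\mathbb R^2$ put $\Gamma(a)=\sum_ka_kG(X_k,u_k)$. In Steps 1--3 we prove that
\begin{equation}\label{goal}
\Gamma(a)-\Gamma(a^\circ)=o_P(1),\qquad\text{and every finite vector of averages }\Gamma(a^\circ)\text{ is neutral.}
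\end{equation}

\textit{Step 1: freezing a slow component.} Suppose that $X_k=r_k'+X_k'$, where $r'$ is bounded in $L^2$ and satisfies (\ref{slow}). Divide $\{1,\dots,n\}$ into $J$ consecutive blocks whose lengths differ by at most one. Let $i(k)$ be the block containing $k$, and let $\mathbf r\in\mathbb R^J$ list the values of $r'$ at the right end points. For $c\in\mathbb R^J$ set
\[
\Gamma(a,c)=\sum_ka_kG(c_{i(k)}+X_k',u_k).
\]
By (\ref{slow}) and equidistribution, $\lim_{J\to\infty}\limsup_nE|\Gamma(a)-\Gamma(a,\mathbf r)|=0$.

For fixed $J$, the vector $\mathbf r$ is tight and $\Gamma(a,\cdot)$ is uniformly Lipschitz. So at an arbitrarily small cost in $L^1$ we can replace $\mathbf r$ by its nearest point in a fixed finite set. The first claim in (\ref{goal}) therefore follows once it is proved for $\Gamma(a,c)$ with fixed $J$ and $c$. If $r'$ is $\F_0$-measurable, (N1) and (N2) give the same reduction for the second claim.

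\textit{Step 2: neutrality, and case $(i)$.} Take $r'=r$ and $X'=X^+$. Let $h_k=G(c_{i(k)}+X_k^+,u_k)$ for $k\le n$, and $h_k=0$ for $k>n$. For $t=o(n)$,
\[
\sum_{k\le n-t}a_kE(X_{k+t}^+-X_k^+\circ\theta^t)^2=\sum_{k\le n-t}a_k\sum_{k\le j<k+t}\frac{\phi_j^2}{d_n^2}\le\max_j\sum_{j-t<k\le j}a_k\to0 .
\]
The dates $k$ for which $k+t$ lies outside the block of $k$ have total mass $o(1)$. Hence $h$ is homogeneous for each $a$.

For $a^\circ$ this gives $\Gamma(a^\circ,c)\circ\theta^t=n^{-1}\sum_kh_{k+t}+o_P(1)=\Gamma(a^\circ,c)+o_P(1)$. Lemma \ref{l:neutral}$(b)$ then proves the second claim in (\ref{goal}), in both cases. In case $(i)$, Lemma \ref{l:flat} proves the first.

\textit{Step 3: case $(ii)$.} Let $\nu_n$ be the probability measure that puts mass $\phi_j^2/d_n^2$ at $j/n$, $0\le j<n$. Passing to a subsequence, assume that $\nu_n\to\nu$ weakly. A diagonal argument gives integers $m=m_n\to\infty$ with $m=o(n)$ and $\nu_n([0,m/n])\to\nu(\{0\})$. Put
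\[
X_k'=d_n^{-1}\sum_{j=0}^m\phi_j\xi_{k-j},\qquad r_k'=X_k-X_k',\qquad\tilde\phi_j=\phi_j1\{j>m\},
\]
with $\tilde\phi_j=0$ for negative $j$. For $m<k\le k+t\le n$, $t=o(n)$, any $\ve>0$ and large $n$,
\[
E\big[(r'_{k+t}-r_{k+t})-(r_k'-r_k)\big]^2=d_n^{-2}\sum_{j<k}(\tilde\phi_{j+t}-\tilde\phi_j)^2\le4\nu_n\big((m/n,2\ve]\big)+o(1).
\]
Here the terms with $j\ge\ve n$ were bounded by (\ref{smooth}), uniformly in $k$. The upper limit of the right side is at most $4\nu((0,2\ve])$, which tends to zero with $\ve$. So $r'$ satisfies (\ref{slow}), and Step 1 applies.

In $\Gamma(a,c)$ replace $u_k$ by $E(u_k|\eta_k,\dots,\eta_{k-m})$. By martingale convergence the error is $o(1)$ in $L^1$. The summands become bounded and $(m+1)$-dependent, so the variance of the weighted sum tends to zero. Since $(X_k',u_k)$ is stationary,
\[
\Gamma(a,c)=\frac1J\sum_{i=1}^JEG(c_i+X_0',u_0)+o_P(1).
\]
The leading term does not depend on $a$. This completes the proof of (\ref{goal}).

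\textit{Step 4: unbounded functions.} The array $(X_k,u_k)$ is tight. By uniform integrability and locally uniform convergence, $G_n(X_k)$ and the entries of $z_kz_k'$ and $g_kg_k'$ can be approximated in $L^1$ by bounded Lipschitz functions of $(X_k,u_k)$, uniformly in $k$ and for all large $n$. Thus (\ref{goal}) gives (\ref{lln}). Applied to functions of $X_k$ alone, it gives (\ref{functional}). Together with (N1), it also shows that $Y_n$ is neutral. By Lemma \ref{l:clt} and the proof of Theorem \ref{t:ltls}, it remains to verify \textbf{A5}.

\textit{Step 5: identification.} By (\ref{lln}), (\ref{cv}) and $\sigma_k^2\ge1/C$, we need only show that $1/\det S_n^\circ=O_P(1)$. This determinant is the sample variance of $H_n(X_k)$. We begin with $s_X^2=n^{-1}\sum(X_k-\bar X)^2$, where $\bar X$ is the ordinary mean.

Write the vector $n^{-1/2}(X_k-\bar X)_{k\le n}$ as $\mathbf B\xi+\tilde r$. Here $\xi=(\xi_1,\dots,\xi_n)'$, $\mathbf B$ is nonrandom, and $\tilde r$ is independent of $\xi$. Each column of $\mathbf B$ has squared norm at most $1/n$. By the Cauchy--Schwarz inequality and (\ref{doubling}), for some $c>0$ and large $n$,
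\[
\|\mathbf B\|^2=\frac1n\sum_{k=1}^n\var(X_k^+)-\frac1{n^2d_n^2}\sum_{k=1}^n\Big(\sum_{j<k}\phi_j\Big)^2\ge\frac1n\sum_{k=1}^n\Big(1-\frac kn\Big)\var(X_k^+)\ge c .
\]
Let $\bN$ be an independent standard normal $n$-vector and put $b=\mathbf B'\bN$. Then $\max_j|b_j|=O_P(\sqrt{\log n/n})$. Also $Ee^{-x\|b\|^2}\le(1+2cx)^{-1/2}$ for $x>0$, so $1/\|b\|=O_P(1)$. By Lindeberg's theorem, the conditional law of $b'\xi/\|b\|$ given $(\bN,\tilde r)$ is within $o_P(1)$ of $N(0,1)$ in Kolmogorov distance. Consequently $1/|b'\xi+\bN'\tilde r|=O_P(1)$. Given the data, $b'\xi+\bN'\tilde r$ is $N(0,s_X^2)$. Hence $1/s_X=O_P(1)$.

The array $\{X_k^2\}$ is uniformly integrable. For $X_k^+$ this is seen by splitting $\xi_j$ into a bounded centred part and a part with small variance. Now write $s_X^2=(2n^2)^{-1}\sum_{k,k'}(X_k-X_{k'})^2$. Given $\ve>0$, there are $c',A>0$ such that, for large $n$ and with probability at least $1-\ve$, we have $s_X^2\ge c'$ and the pairs with $|X_k|\vee|X_{k'}|>A$ contribute at most $c'/2$. On this event, a fraction at least $c'/(8A^2)$ of all pairs lie in $[-A,A]^2$ and satisfy $|X_k-X_{k'}|\ge\sqrt{c'/2}$. For those pairs and large $n$, $|H_n(X_k)-H_n(X_{k'})|$ is bounded away from zero by \textbf{L3}. So is the sample variance of $H_n(X_k)$. $\Box$

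\subsection{Proof of Corollary \ref{c:unif}}

It suffices to check the conditions of Theorem \ref{t:lin} along an arbitrary sequence of filters from the class. Burkholder's inequality bounds $E|X_k|^{4+\delta}$, so \textbf{L3} holds with $H_n(x)=x$.

For $0\le s<1$ and $p_i\in\mathbb N$ we have $p_is^{p_i-1}/(1-s^{p_i})\le1/(1-s)$. Logarithmic differentiation therefore gives, for $\Phi\in\mathcal P$ and $|\zeta|<1$,
\[
(1-|\zeta|)\,|\Phi'(\zeta)|\le C_0|\Phi(\zeta)| .
\]
Take $s=1-4C_0/n$ and $I=\sum_j\phi_j^2s^{2j}$. Parseval's identity on $|\zeta|=s$ yields $\sum_jj^2\phi_j^2s^{2j}\le n^2I/16$. The terms with $j\ge n/2$ thus contribute at most $I/4$ to $I$, and $I\le\frac43\sum_{j<n/2}\phi_j^2$. Since $s^{2n}$ is bounded away from zero for large $n$, (\ref{doubling}) follows.

Now let $\Phi\in\mathcal P_0$. We have $|1-\zeta|\le2|1-\rho\zeta|$ for $\rho\in[0,1]$, and $|1-\rho\zeta|\ge1-\bar\rho$ for $|\rho|\le\bar\rho$. Hence $|(1-\zeta)\Phi'(\zeta)-\Phi(\zeta)|\le C|\Phi(\zeta)|$. The function on the left has coefficients $(j+1)(\phi_{j+1}-\phi_j)$. By Parseval's identity again,
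\[
\sum_{\ve n\le j<n}(\phi_{j+1}-\phi_j)^2\le\frac{CI}{(\ve n)^2}\le\frac{Cd_n^2}{(\ve n)^2}.
\]
By the triangle inequality, the left side of (\ref{smooth}) is at most $Cd_n^2t_n^2/(\ve n)^2=o(d_n^2)$. $\Box$

\subsection{Proof of Lemma \ref{l:neutral}}

We may assume that $\psi$ and $L_n$ are real and that $|\psi|\le1$. Let $1\le N\le n$. Since $\theta$ preserves $P$,
\begin{equation}\label{average}
E[\psi(\Upsilon_n)L_n]=\frac1NE\sum_{t=0}^{N-1}\psi(\Upsilon_n\circ\theta^t)\,(L_n\circ\theta^t).
\end{equation}
Put $\ell_k=0$ outside $\{1,\dots,n\}$. For a nonrandom $c\in[-1,1]^N$ define
\[
\Lambda(c)=\sum_{t=0}^{N-1}c_t\,(L_n\circ\theta^t)=\sum_{s=1}^{2n}\Big(\sum_{t=0}^{N-1}c_t\,(\ell_{s-t}\circ\theta^t)\Big).
\]
Each $\ell_{s-t}\circ\theta^t$ is $\F_s$-measurable and has mean zero given $\F_{s-1}$. The inner sums are therefore martingale differences in $s$, bounded by $C\lambda_n^{-1/2}\sum_kw_k=C\sqrt{\lambda_n}$. The inequality of Azuma (1967) gives $Ee^{x\Lambda(c)}\le e^{Cx^2n\lambda_n}$ for all real $x$. By Jensen's inequality and optimisation in $x$, every nonrandom finite set $\mathcal N\subset[-1,1]^N$ satisfies
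\begin{equation}\label{maximal}
E\max_{c\in\mathcal N}|\Lambda(c)|\le C\sqrt{n\lambda_n\log(2|\mathcal N|)} .
\end{equation}

\textit{Case $(b)$.} Take $N=\lceil n(\lambda_n/n)^{1/4}\rceil=o(n)$. Because $L_n$ is bounded, replacing $\psi(\Upsilon_n\circ\theta^t)$ by $\psi(\Upsilon_n)$ changes (\ref{average}) by $o(1)$. What remains is at most $N^{-1}E|\Lambda(1,\dots,1)|\le C(\lambda_n/n)^{1/4}$ in absolute value.

\textit{Case $(a)$.} Take $N=\lceil n\En^{1/4}\rceil=o(n)$ and fix $\delta\in(0,1)$. Consider one coordinate $\sum a_kh_k$ of $\Upsilon_n$. After rescaling, $|h_k|\le1$. Put $a_k=0$ outside $\{1,\dots,n\}$, let $\mathbf A$ be the $N\times2n$ matrix with entries $\mathbf A_{ts}=a_{s-t}$, and let $h=(h_1,\dots,h_{2n})'$. By homogeneity, the corresponding coordinate of $\Upsilon_n\circ\theta^t$ differs from $(\mathbf Ah)_t$ by $o(1)$ in $L^1$, uniformly in $0\le t<N$. Moreover, $\|h\|\le\sqrt{2n}$ and $\|\mathbf Ah\|\le\sqrt N$.

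We have $0\le(\mathbf A\mathbf A')_{tt'}\le\lambda_n^{-2}\varrho(t-t')$. The fourth powers of the singular values of $\mathbf A$ therefore sum to
\[
\tr\big[(\mathbf A\mathbf A')^2\big]\le N\lambda_n^{-4}\sum_{j\in\mathbb Z}\varrho(j)^2=N\En/\lambda_n .
\]
Let $\mathcal L$ be the span of the left singular vectors whose singular values exceed $\delta\sqrt{N/2n}$. Then
\[
\dim\mathcal L\le\frac{4n^2\En}{\delta^4\lambda_nN},
\]
and $\mathbf Ah$ is within $\delta\sqrt N$ of its projection on $\mathcal L$. That projection lies in the ball of radius $\sqrt N$ in $\mathcal L$. By the usual comparison of volumes, this ball has a $\delta\sqrt N$-net with at most $(3/\delta)^{\dim\mathcal L}$ points. So $\mathbf Ah$ is always within $2\delta\sqrt N$ of a point of this nonrandom net.

Take the product of these nets over the coordinates of $\Upsilon_n$, and apply $\psi$ separately at each $t$. This produces a nonrandom set $\mathcal N\subset[-1,1]^N$ such that
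\[
\log|\mathcal N|\le\frac{C_\delta n^2\En}{\lambda_nN},\qquad
E\min_{c\in\mathcal N}\frac1N\sum_{t=0}^{N-1}|\psi(\Upsilon_n\circ\theta^t)-c_t|\le C\delta+o(1),
\]
where $C$ does not depend on $\delta$. By (\ref{average}), (\ref{maximal}) and the boundedness of $L_n$,
\[
|E\psi(\Upsilon_n)L_n|\le C\delta+o(1)+C_\delta\Big(\frac{n\lambda_n}{N^2}+\frac{n^3\En}{N^3}\Big)^{1/2}.
\]
By (\ref{range}) and the choice of $N$, the sum in parentheses is at most $2\En^{1/2}+\En^{1/4}$. Let $n\to\infty$ and then $\delta\to0$. $\Box$

\subsection{Proof of Lemma \ref{l:clt}}

Tightness is (\ref{trunc}). Fix a vector $\alpha$ and a bounded Lipschitz $\psi$, and put $Q=\alpha'V_n\alpha$. We show that
\begin{equation}\label{cf}
E\big[\psi(Y_n)\big(e^{i\alpha'M_n}-e^{-Q/2}\big)\big]\to0 .
\end{equation}
Taking for $\psi$ the sine and cosine of linear forms then gives (\ref{mn}), by L\'evy's continuity theorem.

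For $A>0$ set
\[
m_k=\frac{w_k}{\sqrt{\lambda_n}}\,\alpha'\Big(g_k1\{\|g_k\|\le A\}-E\big[g_k1\{\|g_k\|\le A\}\,\big|\,\F_{k-1}\big]\Big),
\]
so that $|m_k|\le2A\|\alpha\|w_k/\sqrt{\lambda_n}$. The variables $\lambda_n^{-1/2}w_k\alpha'g_k-m_k$ are martingale differences whose conditional variances sum to at most $\|\alpha\|^2U_n(A)$. By Lenglart's inequality, their sum and the sum of their squares are negligible. Since $Q$ is tight,
\begin{equation}\label{negl}
\alpha'M_n-\sum_km_k\quad\text{and}\quad Q-\sum_km_k^2\quad\text{are negligible.}
\end{equation}

Fix $B>1$. Following McLeish (1974), define
\[
Z_n=\prod_{k=1}^n\Big(1+im_k\,1\Big\{\sum_{j<k}m_j^2\le B\Big\}\Big).
\]
For each $A$ and all large $n$ we have $\max_k|m_k|\le1/2$. All partial products then have modulus at most $e^{(B+1)/2}$, a bound that does not involve $A$. They form a martingale, so $Z_n-1$ is admissible. The map $(S,V)\mapsto\psi(S,V)e^{-|\alpha'V\alpha|/2}$ is bounded and Lipschitz. Neutrality therefore gives, for fixed $A$ and $B$,
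\begin{equation}\label{orth}
E\big[\psi(Y_n)e^{-Q/2}(Z_n-1)\big]\to0 .
\end{equation}

Let $\Delta_n=e^{i\alpha'M_n}-Z_ne^{-Q/2}$. Then $|\Delta_n|\le1+e^{(B+1)/2}$, and $|\Delta_n|\le1+e$ on $\{Q>B-1\}$. For $|x|\le1/2$ we have $e^{ix}=(1+ix)\exp(-x^2/2+\epsilon(x))$ with $|\epsilon(x)|\le|x|^3$. On $\{\sum m_k^2\le B\}$ it follows that
\[
e^{i\sum m_k}=Z_n\exp\Big(-\frac12\sum_km_k^2+\epsilon_n\Big),\qquad|\epsilon_n|\le B\max_k|m_k|\to0 .
\]
Together with (\ref{negl}), this shows that $\Delta_n1\{Q\le B-1\}$ is negligible. Hence
\[
\limsup_{A\to\infty}\limsup_nE|\Delta_n|\le(1+e)\limsup_nP(Q>B-1).
\]
By (\ref{orth}), the upper limit of the modulus of the expectation in (\ref{cf}) is at most $\sup|\psi|$ times the right side. Letting $B\to\infty$ proves (\ref{cf}). $\Box$

\subsection{Proof of Lemma \ref{l:flat}}

Let $\Delta_n=\sum_k(a_k-1/n)h_k$ and $N=1\vee\lceil n\delta_n(a)\rceil=o(n)$. Since $\theta$ preserves $P$ and $h$ is homogeneous for $a$ and $a^\circ$,
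\[
E|\Delta_n|=\frac1N\sum_{t=0}^{N-1}E|\Delta_n\circ\theta^t|=\frac1NE\sum_{t=0}^{N-1}\Big|\sum_{k=1}^n\Big(a_k-\frac1n\Big)h_{k+t}\Big|+o(1).
\]
Convolution with $a-a^\circ$ has norm $\delta_n(a)$ on $\ell^2(\mathbb Z)$, and $\sum_{s\le2n}h_s^2\le Cn$. By the Cauchy--Schwarz inequality, the right side is at most
\[
C\delta_n(a)\sqrt{n/N}+o(1)\le C\sqrt{\delta_n(a)}+o(1)\to0 .\qquad\Box
\]

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Azuma, K. (1967). Weighted sums of certain dependent random variables. \textit{T\^ohoku Mathematical Journal} 19, 357--367.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. \textit{Proceedings of ICML}; arXiv:1712.06695.

Duffy, J.A. and Kasparis, I. (2021). Estimation and inference in the presence of fractional $d=1/2$ and weakly nonstationary processes. \textit{Annals of Statistics} 49; arXiv:1812.07944.

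Graham, S.W. and Kolesnik, G. (1991). \textit{Van der Corput's Method of Exponential Sums}. Cambridge University Press.

Hu, Z., Kasparis, I. and Wang, Q. (2020). Locally trimmed least squares: conventional inference in possibly nonstationary models. arXiv:2006.12595.

Hu, Z., Kasparis, I. and Wang, Q. (2024). Chronologically trimmed LS for nonlinear predictive regressions with persistence of unknown form. \textit{Econometric Theory}, doi:10.1017/S0266466624000367.

Jeganathan, P. (2008). Limit theorems for functionals of sums that converge to fractional Brownian and stable motions. Cowles Foundation Discussion Paper 1649.

Kasparis, I. (2026). Conventional inference under nonstationary heavy tailed fractional processes \& arrays. arXiv:2610.25237.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M.J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

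Kostakis, A., Magdalinos, T. and Stamatogiannis, M.P. (2015). Robust econometric inference for stock return predictability. \textit{Review of Financial Studies} 28, 1506--1553.

Lenglart, E. (1977). Relation de domination entre deux processus. \textit{Annales de l'Institut Henri Poincar\'e B} 13, 171--179.

Magdalinos, T. and Petrova, K. (2025). Uniform inference with general autoregressive processes. Federal Reserve Bank of New York Staff Report 1151.

McLeish, D.L. (1974). Dependent central limit theorems and invariance principles. \textit{Annals of Probability} 2, 620--628.

Mikusheva, A. (2007). Uniform inference in autoregressive models. \textit{Econometrica} 75, 1411--1452.

Phillips, P.C.B. and Magdalinos, T. (2009). Econometric inference in the vicinity of unity. Working paper, Singapore Management University.

Tao, T. and Vu, V. (2006). \textit{Additive Combinatorics}. Cambridge University Press.

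Wang, Q. (2014). Martingale limit theorem revisited and nonlinear cointegration. \textit{Econometric Theory} 30, 509--535.

Ying, M., Khamaru, K. and Zhang, C.-H. (2023). Adaptive linear estimating equations. arXiv:2307.07320.

\endgroup
\end{document}
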